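# Distribution-Free Laws for the Largest Gap Over All Projections

Claude

*Autonomous unpublished manuscript*

Clusters are often identified from the gaps in a projection of the data, along a direction selected from the same data. This article determines how large such a gap can be by chance. We associate with a sample of size $n$ in $p$ dimensions exactly $\binom{n-1}{p}$ slabs free of observations, called its spacings. For every population with a density, the probability content of a spacing picked at random has the Beta$(1,n)$ law. For fixed $p$, and again for every density, $n$ times the largest content minus $\log\binom np$ converges to the standard Gumbel law. If the density is bounded by a multiple of the multivariate Cauchy density, the same limit holds for the largest content of a gap over all projections. No smoothness is needed. These results give an affine invariant test of the hypothesis that all projections are unimodal. For fixed $p$, the test has asymptotically exact level at every null density that satisfies the Cauchy bound, and it is consistent against every density with a projection that is not unimodal.

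KEY WORDS: Cluster analysis; Extreme values; Projection pursuit; Spacings; Unimodality.

## 1. INTRODUCTION

Consider a sample $X_1,\dots,X_n$ from a distribution $F$ with density $f$ on $\mathbb R^p$. For a unit vector $d$, let $F_d$ and $f_d$ be the distribution function and density of $d'X$, and let $a_1(d)\le\dots\le a_n(d)$ be the ordered projections. When $d$ is fixed in advance, the contents $F_d(a_{i+1})-F_d(a_i)$ of the gaps have laws that do not involve $F$. Each is Beta$(1,n)$, and $n$ times the largest, minus $\log n$, has a Gumbel limit (Lévy 1939; Pyke 1965).

Peña and Prieto (2001) proposed to find clusters by cutting the sample at large gaps along the directions of extreme kurtosis. They pointed out that the theory for a fixed direction need not apply to directions computed from the data, and they chose their cutoff by simulation. The same difficulty affects any rule for selecting directions. A cutoff that is safe for all rules requires the distribution of

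$$M_n=\sup_{|d|=1}\ \max_{1\le i<n}\ \{F_d(a_{i+1}(d))-F_d(a_i(d))\}.\tag{1}$$

The $\varepsilon$-net theorem of Haussler and Welzl (1987) shows that $M_n$ is at most of order $p\log n/n$. Limit laws are known for a different multivariate spacing, the largest homothet of a fixed convex body that avoids the sample. Janson (1987) treated uniform data, and Aaron, Cholaquidis, and Fraiman (2017) treated Hölder densities bounded away from zero on a compact support. Those holes are local and do not divide the sample. The slabs behind (1) cross the whole population and intersect one another.

The significance of a selected projection has mostly been studied under normality (Sun 1991; Bickel, Kur, and Nadler 2018). Peña and Prieto adopted a broader notion of absence of clusters, under which every projection is unimodal. Univariate unimodality can be tested with the dip (Hartigan and Hartigan 1985) or with spacings (Dümbgen and Walther 2008). In several dimensions, Guo and Shah (2023) select the direction on one part of the sample and test it on the other.

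We show that the distribution-free character of the univariate theory survives the search over all directions. For fixed $p$,

$$P\Big\{nM_n-\log\binom np\le t\Big\}\to\exp(-e^{-t}),\tag{2}$$

provided that, for some constant $C_0$,

$$f(x)\le C_0(1+|x|^2)^{-(p+1)/2}.\tag{3}$$

Thus the search has the same effect as inspecting $\binom np$ independent gaps. Condition (3) holds for log-concave densities, multivariate $t$ densities with at least one degree of freedom, bounded densities with bounded support, and finite mixtures of these. To our knowledge, no distribution-free limit law for (1) was previously available for $p\ge2$.

Section 2 defines multivariate spacings and gives their exact law. Section 3 obtains the limit of the largest spacing for an arbitrary density, and then proves (2). Section 4 constructs the test. Three technical arguments are given in the Appendixes.

## 2. SPACINGS IN SEVERAL DIMENSIONS

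Throughout, $n>p\ge2$ and $F$ has a density. Write $x=(y,z)$, with $y\in\mathbb R^{p-1}$ and $z\in\mathbb R$, and let $\tilde y=(1,y')'$. We identify the nonvertical hyperplane $z=\theta'\tilde y$ with $\theta\in\mathbb R^p$. The first coordinate of $\theta$ is its intercept and the others form its slope. With $e=(1,0,\dots,0)'$, the slab

$$S(\theta,w)=\{x:0<z-\theta'\tilde y<w\}$$

has lower boundary $\theta$, upper boundary $\theta+we$, and height $w$. The *content* of a set is its probability under $F$. A set is *vacant* if it contains no observation. With probability one, any $p$ of the vectors $\tilde y_i$ are linearly independent and no $p+1$ observations lie on a hyperplane.

Any $p+1$ observations satisfy a relation $\sum\lambda_i\tilde y_i=0$ that is unique up to scale. All the $\lambda_i$ are nonzero, and their sum is zero. Normalize them so that the positive ones add to one and $w=\sum\lambda_iz_i>0$. Let $\sigma_i=1$ if $\lambda_i>0$ and $\sigma_i=0$ otherwise. The vector $(z_i-w\sigma_i)$ is orthogonal to $\lambda$, so there is a unique $\theta$ with

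$$z_i=\theta'\tilde y_i+w\sigma_i\quad\text{for all }p+1\text{ points}.\tag{4}$$

We call $S(\theta,w)$ the *minimax slab* of these points. A *spacing* of the sample is a vacant minimax slab. For $p=1$ this construction gives the usual $n-1$ spacings. Almost surely no further observation lies on the boundary of a minimax slab, so different subsets give different slabs.

Given a division of the sample into an upper and a lower group, consider the linear program

$$\max_{\theta,w}\ w\quad\text{s.t.}\quad z_i-\theta'\tilde y_i\ge w\ \text{ (upper group)},\qquad z_i-\theta'\tilde y_i\le0\ \text{ (lower group)}.\tag{5}$$

**Lemma 1.** Almost surely the following hold. If (5) has a finite positive value, its solution is a spacing. Every spacing is the unique solution of (5) for the division that it induces. There are exactly $\binom{n-1}{p}$ spacings.

*Proof.* The dual program minimizes $\sum\lambda_iz_i$ subject to $\sum\lambda_i\tilde y_i=0$, with the $\lambda_i$ nonnegative and adding to one on the upper group, and nonpositive on the lower group. A basic optimal solution has at most $p+1$ nonzero entries, and hence exactly $p+1$. Complementary slackness gives (4), which proves the first statement.

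Conversely, let $S(\theta,w)$ be a spacing. Any feasible $(\theta_1,w_1)$ satisfies $w=\sum\lambda_i(z_i-\theta_1'\tilde y_i)\ge w_1$. Equality forces (4) to hold for $\theta_1$, so that $\theta_1=\theta$.

The value of (5) is positive exactly when some hyperplane has the upper group strictly above it and the lower group strictly below. It is finite exactly when the dual is feasible, that is, when the convex hulls of the $y_i$ in the two groups meet. If both conditions hold, exchanging the groups gives a negative value, because $-\lambda$ becomes dual feasible. Spacings therefore correspond to the unordered divisions that are linearly separable in $\mathbb R^p$ but whose $y$ parts are not separable in $\mathbb R^{p-1}$.

By Cover (1965), $n$ points in general position in $\mathbb R^q$ have $\sum_{i=0}^q\binom{n-1}{i}$ separable unordered divisions, including the trivial one. Subtracting the counts for $q=p$ and $q=p-1$ completes the proof. ∎

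**Theorem 1.** For every density and all $n>p$, the content of a spacing chosen uniformly at random is Beta$(1,n)$. Equivalently, for $0\le s\le 1$,

$$E\,\#\{\text{spacings }S:F(S)>s\}=\binom{n-1}{p}(1-s)^n.\tag{6}$$

*Proof.* Let $U$ be the content of the minimax slab of $p+1$ independent observations. By Lemma 1,

$$\binom{n}{p+1}E(1-U)^{n-p-1}=\binom{n-1}{p}\qquad\text{for all }n>p.$$

Hence $E(1-U)^k=(p+1)/(k+p+1)$ for all $k\ge0$, and $U$ has density $(p+1)(1-u)^p$. The left side of (6) is then $\binom n{p+1}(p+1)\int_s^1(1-u)^{n-1}du$, which equals the right side. ∎

*Remark 1.* The ingredients of Theorem 1 have precedents. The moment argument is that of Campi and Garatti (2008). The law of $U$ is a case of the coverage law for minimax regression of Garatti, Campi, and Carè (2019). Krivulin (1992) gave a related count for the local minima of least median of squares regression. The main work of this article is to pass from the expectation (6) to limit laws.

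We also need the location of the thin slabs. Let $\nu$ be the law of the hyperplane through $p$ independent observations. Its density is

$$\psi(\theta)=\int|\det(\tilde y_1,\dots,\tilde y_p)|\prod_{i=1}^pf(y_i,\theta'\tilde y_i)\,dy_1\cdots dy_p.$$

Define

$$G(\theta)=F\{z\le\theta'\tilde y\},\qquad g(\theta)=\int f(y,\theta'\tilde y)\,dy.\tag{7}$$

Then $\psi>0$ exactly where $g>0$. Consequently $\nu$ has the same null sets as the finite measure $\omega$ on hyperplanes $d'x=a$ under which $d$ has surface measure on the hemisphere $d_p\ge0$ and $a$ has law $F_d$.

From now on, all limits are taken with $p$ and $t$ fixed, and

$$L=\log n,\qquad\tau=pL-\log p!+t=\log\binom np+t+o(1).$$

**Lemma 2.** Uniformly over Borel sets $A\subset\mathbb R^p$,

$$E\,\#\{\text{spacings with }nF(S)>\tau\text{ and lower boundary in }A\}=e^{-t}\nu(A)+o(1).\tag{8}$$

The same holds for the upper boundary. Both statements also hold if the sample size is Poisson with mean $N$, where $|N-n|\le n^{2/3}$.

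The proof is in Appendix A.

## 3. THE LARGEST GAP

### 3.1 The Largest Spacing

Let $M_n^*(A)$ be the largest content of a spacing with lower boundary in $A$, or zero if there is none. Write $M_n^*=M_n^*(\mathbb R^p)$.

**Theorem 2.** For fixed $p$, every density $f$, and every Borel set $A$,

$$P\Big\{nM_n^*(A)-\log\binom np\le t\Big\}\to\exp\{-\nu(A)e^{-t}\}.$$

In particular, $nM_n^*-\log\binom np$ has the standard Gumbel limit.

The proof uses the fact that an arbitrary density behaves regularly near most hyperplanes. Let

$$B(\theta,\rho)=\{x:|z-\theta'\tilde y|\le\rho|\tilde y|\},$$

which is the union of the hyperplanes within distance $\rho$ of $\theta$. Let $F^K$ be the restriction of $F$ to $\{x:f(x)\le K,\ |x|\le K\}$, so that $F^0=0$. We call a compact set $\Gamma\subset\mathbb R^p$ *regular* if it has the following three properties.

(a) The quantity $\delta_K=\sup\{(F-F^K)(B(\theta,\rho))/\rho:\theta\in\Gamma,\ 0<\rho\le1\}$ is finite for $K=0$ and tends to zero as $K\to\infty$.

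(b) Uniformly over $\theta\in\Gamma$, $G(\theta+v)=G(\theta)+\nabla G(\theta)'v+o(|v|)$. The gradient is continuous on $\Gamma$.

(c) The set $\Gamma$ is a finite union of disjoint compact pieces. There is a $c>0$, and for each piece there are balls $D_1,\dots,D_p\subset\mathbb R^{p-1}$, such that $\max_k\inf_{y\in D_k}|v'\tilde y|\ge c|v|$ for all $v\in\mathbb R^p$, and

$$F\{y\in D_k,\ 0<\pm(z-\theta'\tilde y)<h\}\ge ch$$

for both signs, all $k$, all $\theta$ in the piece, and $0<h\le c$.

By (c), $e'\nabla G\ge c$ on $\Gamma$. As $G$ is monotone in the intercept, (b) then gives, for $\theta_0\in\Gamma$ and small $h$,

$$|\operatorname{slope}(\theta)-\operatorname{slope}(\theta_0)|\le h\ \text{ and }\ |G(\theta)-G(\theta_0)|\le h\quad\Longrightarrow\quad|\theta-\theta_0|\le Ch.\tag{9}$$

**Lemma 3.** For every Borel set $A$ and $\eta>0$, there is a regular $\Gamma\subset A$ with $(\nu+\omega)(A\setminus\Gamma)<\eta$.

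Given a regular $\Gamma$ and a constant $\kappa>0$, call $S$ a *$\Gamma$-slab* if both of its boundaries are within $\kappa/n$ of $\Gamma$ and $\tau<nF(S)\le(p+1)L$.

**Proposition 1.** For any regular $\Gamma$ and any $\kappa,\varepsilon>0$:

(i) The probability that no $\Gamma$-slab is vacant tends to $\exp\{-\nu(\Gamma)e^{-t}\}$.

(ii) The probability that some $\Gamma$-slab is vacant while $nM_n^*(\Gamma)\le\tau-\varepsilon$ tends to zero.

(iii) The expected number of spacings that have lower boundary in $\Gamma$ and $nF(S)>\tau$, but are not $\Gamma$-slabs, tends to zero.

Lemma 3 is proved in Appendix B, and Proposition 1 in Appendix C.

*Proof of Theorem 2.* Take $\Gamma\subset A$ from Lemma 3. Parts (i) and (iii), together with (8) for $A\setminus\Gamma$, give

$$\liminf P\{nM_n^*(A)\le\tau\}\ge\exp\{-\nu(\Gamma)e^{-t}\}-\eta e^{-t}.$$

Parts (i) and (ii), applied with $t+\varepsilon$ in place of $t$, give

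$$\limsup P\{nM_n^*(A)\le\tau\}\le\exp\{-\nu(\Gamma)e^{-t-\varepsilon}\}.$$

Let $\eta$ and $\varepsilon$ tend to zero. ∎

### 3.2 The Search Over All Directions

Every spacing is a gap of the projection onto its normal, so $M_n\ge M_n^*$. The next result shows that the remaining directions add nothing in the limit.

**Theorem 3.** If $p$ is fixed and $f$ satisfies (3), then (2) holds and $n(M_n-M_n^*)\to0$ in probability.

*Proof.* If $X$ is multivariate Cauchy, the direction of $(1,X')'$ is uniform on a hemisphere. Hence (3) implies

$$F\{|d'x-a|\le|x|/n\}\le C_1/n\quad\text{for all unit }d\text{ and real }a.\tag{10}$$

Partition the hemisphere $d_p\ge0$ into sets $V$ of diameter at most $1/n$ and area at least $cn^{1-p}$. The *box* $(V,i)$ consists of the hyperplanes $d'x=a$ with $d\in V$ and $i\le nF_d(a)<i+1$, the value $F_d(a)=1$ being assigned to $i=n-1$. Each box has $\omega$-measure at least $cn^{-p}$.

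Fix $d_0\in V$. By (10), $|F_d(a)-F_{d_0}(a)|\le C_1/n$ for all $d\in V$. A slab with $nF(S)>\tau$ has its boundaries in boxes $(V,i)$ and $(V,i+j)$ with $j>\tau-1$. Every slab with boundaries in these two boxes contains the set

$$\{x:a_-+|x|/n<d_0'x<a_+-|x|/n\},$$

where $a_-$ and $a_+$ are quantiles of $F_{d_0}$ of orders $(i+C_1+2)/n$ and $(i+j-C_1-1)/n$. By (10), this set has content at least $(j-4C_1-3)/n$. The probability that some slab with boundaries in the two boxes is vacant is therefore at most $Ce^{-j}$. Summing over boxes shows that $nM_n\le(p+1)L$ with probability tending to one.

Choose a regular $\Gamma$ with $\omega(\Gamma^c)<\eta$. At most $C\eta n^p$ boxes fail to meet $\Gamma$. The probability of a vacant slab with $nF(S)>\tau$ and a boundary in one of these boxes is at most

$$C\eta n^p\sum_{j>\tau-1}e^{-j}\le C\eta.$$

The constants here do not depend on $\Gamma$.

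On $\Gamma$ the coordinate $d_p$ is bounded away from zero. Thus, in a box that meets $\Gamma$, slopes differ by $O(1/n)$ and values of $G$ differ by at most $1/n$. By (9), the whole box lies within $\kappa/n$ of $\Gamma$, for some $\kappa=\kappa(\Gamma)$. All the remaining slabs with $nF(S)>\tau$ are therefore $\Gamma$-slabs, and Proposition 1(i) gives

$$\liminf P\{nM_n\le\tau\}\ge\exp(-e^{-t})-C\eta.$$

Let $\eta\to0$. The reverse inequality follows from Theorem 2 and $M_n\ge M_n^*$. Finally, two ordered sequences of random variables with the same limit law differ by $o_P(1)$. ∎

## 4. TESTING FOR CLUSTERS

The contents of the gaps cannot be computed when $F$ is unknown, but they can be compared through lengths. We use the following property of a unimodal density.

(U) Its average over an interval is at least the smaller of its averages over any interval to the left and any interval to the right.

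### 4.1 A Bound for Finite Samples

**Corollary 1.** Suppose that every projection of $F$ is unimodal, and let $1\le m<n-p$ and $r>0$. The probability that some spacing, of height $w$, has at least $m$ observations in each of the two adjacent open slabs of height $w/r$ is at most $\binom{n-1}{p}(1+r)^{-m}$.

*Proof.* Condition on $p+1$ observations whose minimax slab has content $s$, and on the vacancy of that slab. By (U), one of the adjacent slabs has content at most $s/r$. It receives at least $m$ of the other $n-p-1$ observations with probability at most $P\{W\le s/(r(1-s))\}$, where $W$ is Beta$(m,n-p-m)$.

By Theorem 1, the expected number of such spacings is at most $\binom{n-1}{p}$ times the average of this probability over $s\sim$ Beta$(1,n)$. That average is

$$E(1+rW)^{-n}\le E(1+rW)^{-(n-p)}=(1+r)^{-m},$$

where the last equality is Euler's beta integral. ∎

### 4.2 A Test Based on All Projections

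Let $m=\lceil L^4\rceil$. In a given projection, call the interval $[a_j,a_{j+m}]$ a *run*, and call $(a_{j+m}-a_j)/m$ its mean gap. For $m<i<n-m$, let $\ell_i(d)$ be the smallest mean gap among the runs with $j+m\le i$, and let $r_i(d)$ be the smallest among those with $j>i$. Define

$$T_n=\sup_{|d|=1}\ \max_{m<i<n-m}\ \frac{a_{i+1}(d)-a_i(d)}{\max\{\ell_i(d),r_i(d)\}}.$$

This statistic is affine invariant and depends only on the data. It measures the pattern sought by Peña and Prieto (2001), a long gap with a dense group on each side.

**Theorem 4.** Let $p$ be fixed.

(i) If $f$ satisfies (3) and every projection is unimodal, then $T_n-\log\binom np$ converges to the standard Gumbel law.

(ii) If $f$ is any density with a projection that is not unimodal, then $T_n-\log\binom np\to\infty$ in probability.

*Proof.* Slabs form a Vapnik–Chervonenkis class. By the relative deviation inequalities for such classes (Boucheron, Bousquet, and Lugosi 2005, sec. 5), with probability tending to one every slab that contains $k$ observations satisfies $|nF(S)-k|\le C(\sqrt{kL}+L)$. At most $p$ projections can be tied. Hence all runs, in all directions, have content

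$$(m/n)\{1+O(L^{-3/2})\}.\tag{11}$$

(i) By (U) and (11), $T_n\le nM_n\{1+O(L^{-3/2})\}=nM_n+o_P(1)$.

For the lower bound, let $q_d(u)=f_d(F_d^{-1}(u))$. This function is positive and unimodal on $(0,1)$, and so it is differentiable almost everywhere. Call the hyperplane $d'x=F_d^{-1}(u)$ *stable* if $[u-3m/n,u+3m/n]\subset(0,1)$ and $q_d$ varies on this interval by a factor of at most $1+L^{-2}$. For each $d$, almost every $u$ is stable for all large $n$. The unstable hyperplanes therefore have $\omega$-measure, and hence $\nu$-measure, tending to zero.

By Theorem 2 and the uniformity in (8), the lower boundary of the largest spacing is stable with probability tending to one. By the deviation inequality, this spacing and its two adjacent runs then lie in the quantile interval above. On that interval, lengths are proportional to contents up to the factor $1+L^{-2}$. So (11) gives $T_n\ge nM_n^*-o_P(1)$, and Theorems 2 and 3 complete this part.

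(ii) A distribution that is not unimodal has a histogram that is not unimodal, because unimodality is preserved under weak limits. Hence there are open intervals $I_1,I_0,I_2$, in this order, and numbers $0<\beta_1<\beta_2$, such that for some $d$ the average of $f_d$ is below $\beta_1$ on $I_0$ and above $\beta_2$ on $I_1$ and $I_2$. By continuity, these inequalities hold with a uniform margin on an open set $O$ of directions. We may assume that $d_p>0$ on $O$.

With probability tending to one, for all $d\in O$ both $I_1$ and $I_2$ contain a run with mean gap at most $1/(n\beta_2)$. It suffices to find, for some $d\in O$, a gap that meets $I_0$ and has length at least $\{1-o_P(1)\}pL/(n\beta_1)$. Indeed, this gives $T_n\ge\{1-o_P(1)\}(\beta_2/\beta_1)pL$.

Suppose first that, for some $d\in O$, $f_d$ vanishes on a subset of $I_0$ of positive measure. Cut $I_0$ into intervals of length $pL/(n\beta_1)$. Histograms converge to $f_d$ in $L^1$, so at least $cn/L$ of these intervals have content at most $L/(2n)$. Each is vacant with probability at least $cn^{-1/2}$, and these events are negatively correlated. By Chebyshev's inequality, one of them is vacant with probability tending to one.

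Otherwise, the hyperplanes with $d\in O$, $a\in I_0$, and $0<f_d(a)<\beta_1$ have positive $\nu$-measure. By Lebesgue's differentiation theorem, they include a set $A$ with $\nu(A)>0$ on which $F_d(a+h)-F_d(a)\le\beta_1h$ for all $h$ below a fixed positive bound. Theorem 2 provides a spacing with lower boundary in $A$ and content $\{pL+O_P(1)\}/n$. This spacing has the required length. ∎

*Remark 2.* The test rejects at level $\alpha$ when $T_n>\log\binom np-\log\{-\log(1-\alpha)\}$. Maximizing over fewer directions can only lower the statistic. Under the conditions of Theorem 4(i), the same cutoff is therefore asymptotically valid for the directions of extreme kurtosis, or for any other directions chosen from the data, without splitting the sample.

*Remark 3.* Theorem 1 and Corollary 1 hold for all $n$ and $p$. Theorems 2–4 concern a fixed dimension and give no rate of convergence. Condition (3) enters only through (10), and we do not know whether Theorem 3 holds without it.

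## APPENDIX A: PROOF OF LEMMA 2

We use a change of variables of Blaschke–Petkantschin type. Fix $y_0,\dots,y_p$, and let $\Delta_i$ be the absolute determinant of the vectors $\tilde y_j$, $j\ne i$. The numbers $|\lambda_i|$ are proportional to $\Delta_i$. The pattern $\sigma$ in (4) takes two complementary values, each on a half-space of vectors $(z_0,\dots,z_p)$. On each half-space, (4) is a linear change of variables to $(\theta,w)\in\mathbb R^p\times(0,\infty)$, with Jacobian $\sum\sigma_i\Delta_i=\frac12\sum\Delta_i$. Thus $(\theta,w)$ has density

$$\int\tfrac12\Big(\sum_i\Delta_i\Big)\sum_\sigma\prod_{i=0}^pf(y_i,\theta'\tilde y_i+w\sigma_i)\,dy_0\cdots dy_p.$$

Every pattern contains both a zero and a one, so this density vanishes unless $g(\theta)>0$ and $g(\theta+we)>0$.

For a fixed slope $b$, $G$ is a distribution function of the intercept, with density $g$. Let $\theta(u,b)$ be the hyperplane with slope $b$ at its $u$th quantile, and put

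$$h(y;u,b)=f(y,\theta(u,b)'\tilde y),\qquad\gamma(u,b)=g(\theta(u,b)).$$

Then $0<\gamma<\infty$ almost everywhere. The joint density of $u=G(\theta)$, $b$, and the content $s$ is

$$k_s(u,b)=\frac{\int\frac12(\sum_i\Delta_i)\sum_\sigma\prod_ih(y_i;u+s\sigma_i,b)\,dy_0\cdots dy_p}{\gamma(u,b)\,\gamma(u+s,b)},\qquad u+s<1.$$

Translation is continuous for local convergence in measure. Hence every sequence $s\to0$ has a subsequence along which the translates of $h$ and $\gamma$ converge almost everywhere. Along it, Fatou's lemma gives

$$\liminf k_s(u,b)\ge(p+1)\,\psi(\theta(u,b))/\gamma(u,b).$$

The right side is $p+1$ times the density of $\nu$ in the coordinates $(u,b)$. By the proof of Theorem 1, $\int k_s=(p+1)(1-s)^p$ for almost every $s$. Scheffé's argument now shows that a version $\nu_s$ of the conditional law of $\theta$ given $U=s$ converges to $\nu$ in total variation as $s\to0$. For the upper boundary, replace $u$ by $u+s$ and use continuity of translation in $L^1$.

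For a sample of size $n$ and for a Poisson sample, respectively, the expectation in (8) equals

$$\binom{n-1}{p}\int_{\tau/n}^1n(1-s)^{n-1}\nu_s(A)\,ds\qquad\text{and}\qquad\frac{N^{p+1}}{p!}\int_{\tau/n}^1(1-s)^pe^{-Ns}\nu_s(A)\,ds.\tag{A.1}$$

In both cases the weight multiplying $\nu_s(A)$ concentrates at $s=0$ and has total mass tending to $e^{-t}$. ∎

## APPENDIX B: EXISTENCE OF REGULAR SETS

We prove Lemma 3. It is enough to verify the pointwise versions of (a)–(c) at almost every $\theta$ with $g(\theta)>0$, using balls $D_k$ with rational centers and radii. There are only countably many choices of such balls and of rational constants. The theorems of Egorov and Lusin, with inner regularity, then give the required compact pieces.

*Property (a).* For a finite measure $\mu$, let $\mathcal M\mu(\theta)=\sup_{0<\rho\le1}\mu(B(\theta,\rho))/\rho$. Each point $x$ defines the hyperplane $x^*=\{\theta:z=\theta'\tilde y\}$ in parameter space. If $x\in B(\theta,\rho)$, then $x^*$ passes within $\rho$ of $\theta$, and so it has area at least $c\rho^{p-1}$ in the ball of radius $2\rho$ about $\theta$.

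Thus $\mathcal M\mu$ is at most a constant times the Hardy–Littlewood maximal function, over radii up to 2, of the measure $\int(\text{area on }x^*)\,\mu(dx)$. On any bounded set this measure has mass at most $C\mu(\mathbb R^p)$. By the weak-type maximal inequality, the part of a bounded set on which $\mathcal M\mu>\varepsilon$ has volume at most $C\mu(\mathbb R^p)/\varepsilon$. Hence $\mathcal MF<\infty$ and $\mathcal M(F-F^K)\downarrow0$ almost everywhere.

*Property (b).* The function $G^K(\theta)=F^K\{z\le\theta'\tilde y\}$ is Lipschitz, and so it is differentiable almost everywhere. For $|v|\le1$,

$$|(G-G^K)(\theta+v)-(G-G^K)(\theta)|\le|v|\,\mathcal M(F-F^K)(\theta).$$

At almost every $\theta$, the gradients $\nabla G^K(\theta)$, $K=1,2,\dots$, therefore form a Cauchy sequence, and $G$ is differentiable with their limit as its gradient.

*Property (c).* By the theorems of Fubini and Lebesgue, for almost every $\theta$ and every rational ball $D$,

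$$h^{-1}F\{y\in D,\ 0<\pm(z-\theta'\tilde y)<h\}\to\int_Df(y,\theta'\tilde y)\,dy\qquad(h\downarrow0).$$

If $g(\theta)>0$, the measure $f(y,\theta'\tilde y)\,dy$ is nonzero and absolutely continuous. Its support then contains $p$ affinely independent points. Sufficiently small rational balls around these points have both properties in (c). ∎

## APPENDIX C: PROOF OF PROPOSITION 1

The plan is that of Poisson clumping (Aldous 1989). Vacant slabs occur in clumps, and we show that almost every clump carries exactly one spacing, so that (8) counts the clumps.

The constants $c,C$ may depend on $F,\Gamma,\kappa,t$, but not on $n$ or on an auxiliary number $R\ge1$. We let $n\to\infty$ first and $R\to\infty$ afterward. Steps 1–3 apply both to samples of size $n$ and to the Poisson samples of Lemma 2. In either model, a set of content $s=O(L/n)$ is vacant with probability at most $Ce^{-ns}$.

*Step 1: Classes of slabs.* By (a) and (9), the height of a $\Gamma$-slab satisfies

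$$cL/n\le w\le CL/n.\tag{C.1}$$

The upper bound holds for any slab with lower boundary in $\Gamma$ and $nF(S)\le(p+1)L$. Since $\Gamma$ is compact, the points outside $\Gamma$ but within $o(1)$ of it have $\nu$-measure $o(1)$. By Lemma 2, the expected number of spacings with $nF(S)>\tau$ and a boundary at such a point is $o(1)$. By (A.1), so is the expected number with $nF(S)>(p+1)L$. This proves (iii).

Partition $\mathbb R^p$ into cubes of side $1/n$, called *cells*. A *class* $\pi$ consists of the $\Gamma$-slabs with lower boundary in a given cell and with a given value $j_\pi$ of $\lfloor nF(S)\rfloor$. Only $O(n^p)$ cells occur.

By (a) and (9), each class has points $\theta_\pi^-,\theta_\pi^+\in\Gamma$ within $C/n$ of the lower and upper boundaries, respectively, of all its members. Choose a member $S_\pi$ and put

$$J_\pi=B(\theta_\pi^-,C/n)\cup B(\theta_\pi^+,C/n),\qquad I_\pi=S_\pi\setminus J_\pi.$$

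Every member contains $I_\pi$ and has its boundaries in $J_\pi$. Moreover,

$$F(J_\pi)\le C/n,\qquad P\{I_\pi\text{ vacant}\}\le Ce^{-j_\pi},\qquad\sum_{\pi\text{ in one cell}}e^{-j_\pi}\le Cn^{-p}.\tag{C.2}$$

Group the cells into cubic *blocks* $Q$ of side $\rho=\lceil n^{1/3}\rceil/n$, keeping the $O(\rho^{-p})$ blocks that contain a class. Every $\Gamma$-slab with lower boundary in $Q$ lies in $B_Q=B(\text{center of }Q,C\rho)$. A point $x$ belongs to $B_Q$ only if the center of $Q$ is within $C\rho$ of the hyperplane $x^*$, which happens for $O(\rho^{1-p})$ blocks. Therefore

$$\sum_{Q_1,Q_2}F(B_{Q_1}\cap B_{Q_2})\le C\rho^{2-2p}.$$

Call two blocks *linked* if they coincide or if $F(B_{Q_1}\cap B_{Q_2})>n^{-7/6}$. There are at most $C\rho^{-2p}n^{-1/6}$ linked pairs, and they contain at most $CL^2n^{2p-1/6}$ pairs of classes.

A *border cell* is a cell within $R/n$ of the boundary of its block. There are $o(n^p)$ border cells.

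*Step 2: Pairs of classes.* Consider classes $\pi_1,\pi_2$ with chosen members $S_1,S_2$, whose lower boundaries are at distance $r$. Let $P_{12}$ be the probability that $I_{\pi_1}\cup I_{\pi_2}$ is vacant. Always $P_{12}\le C\exp\{-\max(j_{\pi_1},j_{\pi_2})\}$, so

$$\sum_{\pi_1\text{ in one cell}}\ \sum_{\pi_2:\,r<R/n}P_{12}\le CR^pn^{-p}.\tag{C.3}$$

Suppose that $r\le L^3/n$. For large $n$, $\theta_{\pi_1}^-$ and $\theta_{\pi_2}^-$ lie in the same piece of $\Gamma$. Let $v=\theta_{\pi_2}^--\theta_{\pi_1}^-$. By (c), after exchanging the classes if necessary, $v'\tilde y\ge c|v|$ on some $D_k$. Then $S_1\setminus S_2$ contains

$$\{y\in D_k,\ C/n<z-(\theta_{\pi_1}^-)'\tilde y<c\min(|v|,L/n)-C/n\}.$$

By (a) and (c), $nF(S_1\cup S_2)\ge\tau+c\min(nr,L)-C$. For $h\ge0$ we have

$$\sum_{j_1,j_2>\tau-1}e^{-\max(j_1,j_2,\tau+h)}\le C(1+h)^2e^{-\tau-h}.$$

Summing over cells, the pairs with $R\le nr\le L^3$ contribute at most

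$$C\sum_{R-1\le l\le L^3}(1+l)^{p+1}e^{-c\min(l,L)}\le Ce^{-cR}+o(1).$$

Now suppose that $r>L^3/n$. By (a) and (C.1), we can fix $K$ so that $(F-F^K)(S)\le L/(12n)$ for every $\Gamma$-slab. On $S_1\cap S_2$ the two lower boundaries are within vertical distance $CL/n$ of each other. The points $|y|\le K$ where this occurs have volume at most $CL/(nr)$. Hence

$$F^K(S_1\cap S_2)\le C(L/n)^2/r=o(1/n).$$

It follows that $nF(S_1\cup S_2)\ge2\tau-L/12-o(1)$, and $P_{12}\le Cn^{-2p+1/12}$. Combining the two ranges with the count of linked pairs, we obtain

$$\sum_{\substack{\pi_1,\pi_2\text{ in linked blocks}\\ r\ge R/n}}P_{12}\le Ce^{-cR}+o(1).\tag{C.4}$$

*Step 3: From vacant slabs to spacings.* We claim that each class $\pi$ has an exceptional event $H_\pi$, with $P(H_\pi)\le Ce^{-j_\pi-cR}$, outside of which the following holds. If a member $S(\theta,w)$ is vacant, then some spacing with lower boundary within $R/n$ of $\theta$ has $nF(S)>\tau-\varepsilon$.

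Consider the division induced by the vacant member. Let $\mathcal P$ be the convex set of all $\theta_1$ for which $(\theta_1,w)$ is feasible in (5). It contains $\theta$.

Suppose that $\mathcal P$ contains a point $\theta+v$ with $|v|=R/n$. Then all the slabs $S(\theta+sv,w)$, $0\le s\le1$, are vacant. For large $n$, $\theta_\pi^-$ and $\theta_\pi^+$ lie in one piece of $\Gamma$. On one of its balls $D_k$, either $v'\tilde y\ge cR/n$ throughout or $v'\tilde y\le-cR/n$ throughout. Consequently one of the $2p$ layers

$$\{y\in D_k,\ 0<\pm(z-(\theta_\pi^\pm)'\tilde y)<(cR-C)/n\}\setminus J_\pi$$

is vacant, together with $I_\pi$. Let $H_\pi$ be this event. Each layer is disjoint from $I_\pi$ and has content at least $(cR-C)/n$, with new constants. This gives the stated bound on $P(H_\pi)$.

Otherwise $\mathcal P$ lies within $R/n$ of $\theta$. Then (5) has a finite positive value. By Lemma 1, its solution is a spacing $S(\theta_1,w_1)$ with $\theta_1\in\mathcal P$ and $w_1\ge w$. By (b), its content is at least

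$$G(\theta_1+we)-G(\theta_1)=F(S(\theta,w))+\{\nabla G(\theta_\pi^+)-\nabla G(\theta_\pi^-)\}'(\theta_1-\theta)+o(1/n).$$

The middle term is also $o(1/n)$, by (C.1) and uniform continuity of $\nabla G$ on $\Gamma$. This proves the claim.

By (C.2), $\sum_\pi P(H_\pi)\le Ce^{-cR}$. The spacing found has its lower boundary within $o(1)$ of $\Gamma$. As in Step 1, the probability that there is such a spacing with lower boundary outside $\Gamma$ is $o(1)$. This proves (ii).

*Step 4: Counting the clumps.* From here on the sample is Poisson with mean $N$. Let $E_Q$ be the event that some $\Gamma$-slab with lower boundary in $Q$ is vacant. By (C.2), $P(E_Q)\le C\rho^p$. We show that

$$\sum_QP(E_Q)\to\nu(\Gamma)e^{-t}.\tag{C.5}$$

If $E_Q$ occurs, then some $H_\pi$ in $Q$ occurs, or some $I_\pi$ in a border cell of $Q$ is vacant, or the spacing of Step 3 has its lower boundary in $Q$. By (8) and (C.2),

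$$\limsup\sum_QP(E_Q)\le\nu(\Gamma)e^{-t+\varepsilon}+Ce^{-cR}.$$

For the lower bound, let $W_Q$ count the spacings that are $\Gamma$-slabs with lower boundary in $Q$. Then

$$P(E_Q)\ge EW_Q-E\{W_Q(W_Q-1)\}.$$

By (8) and (iii), $\sum EW_Q\ge\nu(\Gamma)e^{-t}-o(1)$. It remains to show that the expected number of pairs of distinct spacings counted in a common block tends to zero.

Let $Y$ be the number of observations in $J_{\pi_1}\cup J_{\pi_2}$. The number of pairs of spacings in $\pi_1\times\pi_2$ is at most $Y^{2p+2}$, and it is zero unless $I_{\pi_1}\cup I_{\pi_2}$ is vacant. Given this vacancy, the sample is a Poisson process on the complement, and $Y$ is Poisson with bounded mean. The expected number of pairs is therefore at most $CP_{12}$. By (C.4), the classes with $r\ge R/n$ contribute at most $Ce^{-cR}+o(1)$.

Now let $r<R/n$. By Lemma 1, distinct spacings induce distinct divisions. Some observation is thus in the upper group of one and the lower group of the other. At that observation, the two lower boundaries differ vertically by at least the height of one of the slabs. By (C.1), the observation lies in

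$$Z=B(\theta_{\pi_1}^-,CR/n)\cap\{|\tilde y|\ge cL/R\}.$$

Since $\delta_K\to0$, we have $nF(Z)=o(1)$ uniformly over the classes. By the Cauchy–Schwarz inequality, the expected number of pairs is $o(1)P_{12}$. By (C.3), the total is $o(1)$. This proves (C.5).

*Step 5: Asymptotic independence.* The event $E_Q$ depends only on the observations in $B_Q$, and it is preserved when observations are deleted.

For unlinked blocks, delete the observations in $B_{Q_1}\cap B_{Q_2}$. This enlarges both events and makes them independent. The intersection is vacant, independently of the enlarged events, with probability at least $\exp(-Nn^{-7/6})$. Hence

$$P(E_{Q_1}\cap E_{Q_2})\le\exp(2Nn^{-7/6})\,P(E_{Q_1})P(E_{Q_2}),$$

and these pairs contribute at most $o(1)$ to the sum of covariances.

For distinct linked blocks, bound $P(E_{Q_1}\cap E_{Q_2})$ by the sum of the corresponding $P_{12}$. The terms with $r\ge R/n$ are covered by (C.4). In the other terms $\pi_1$ lies in a border cell, so they add to $o(1)$ by (C.3).

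Let $\xi_Q$ be the indicator that $E_Q$ fails. The Harris–FKG inequality states that bounded increasing functions of a Poisson process have nonnegative covariance (Last and Penrose 2017, thm. 20.4). For any set of blocks, both $\prod\xi_Q$ and $\sum\xi_Q-\prod\xi_Q$ are increasing. By induction, as in Newman (1980),

$$0\le E\prod_Q\xi_Q-\prod_QE\xi_Q\le\sum_{Q_1\ne Q_2}\operatorname{cov}(\xi_{Q_1},\xi_{Q_2})\to0.$$

By (C.5) and $\max_QP(E_Q)\to0$, we have $\prod E\xi_Q\to\exp\{-\nu(\Gamma)e^{-t}\}$. This proves (i) for Poisson samples.

Finally, a sample of size $n$ can be coupled so that, with probability tending to one, it contains a Poisson sample of mean $n-n^{2/3}$ and is contained in one of mean $n+n^{2/3}$. The event in (i) is monotone in the sample, so it has the same limiting probability for samples of size $n$. ∎
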